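\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Law}{\textup{Law}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof of the Lower Bound for Sampling with Inexact Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

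\begin{abstract}
We give a short proof of the theorem of \cite{GTYZ26} that neither moment bounds nor sub-Weibull bounds on the score error allow sampling with vanishing total variation bias. One pointwise inequality for a piecewise linear oracle, followed by dominated convergence, handles every case of the theorem. The same argument widens the excluded range of the sub-Gaussian parameter from $r<\frac1{18}$ to $r<\frac12$, which is the exact range in which two distant targets can share an arbitrarily accurate oracle.
\end{abstract}

\section{Introduction}

A gradient-based sampler often has only an estimate of the score of its target, accurate on average under that target. Gu, Tian, Yang, and Zhu \cite{GTYZ26} asked which guarantees of this kind are enough.

\begin{problem}\label{prob:main}
An algorithm can query an estimate $\vs:\R^d\to\R^d$ of the score $\vs_\pi:=\nabla\log\pi$ of an unknown density $\pi$. For which measures of the error $\vs-\vs_\pi$ does vanishing error allow sampling from $\pi$ with vanishing total variation (TV) bias?
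\end{problem}

As in their work, the targets are log-smooth and satisfy a \emph{log-Sobolev inequality} (LSI), whose constant we normalize to $1$. For such targets, \cite{YangW26} proved that sub-Gaussian error suffices. In the notation of Definition~\ref{def:mgf} with $\beta=2$, their Theorem~1 uses $r=1$ for the Langevin dynamics, and their Theorem~2 uses $r=9$ for its discretization with a Lipschitz $\vs$. We reprove the converse result of \cite{GTYZ26}, with $\frac12$ in place of their constant $\frac1{18}$.

\begin{theorem}[Informal, see Theorem~\ref{thm:full}]\label{thm:informal}
No algorithm achieves vanishing TV bias under $L^p$ error, sub-Weibull error $(\beta<2)$, or sub-Gaussian error with $r<\frac12$, however small the error bound is. In particular, the values of $r$ in \cite{YangW26} can be lowered by at most a constant factor.
\end{theorem}

We keep the plan of \cite{GTYZ26}, which is to find one oracle that is accurate for two distant Gaussians. We change the oracle (Figure~\ref{fig:oracle}) and its analysis. Its error at a sample is at most a constant times the distance from that sample to the mean, and the law of this distance does not change as the Gaussians move apart. The error is also zero on a growing neighborhood of each mean, so dominated convergence applies.

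The proof in \cite{GTYZ26}, the only earlier one we know, interpolates with a $C^\infty$ cutoff and maximizes its derivative. It then weighs the supremum of the error against a Gaussian tail estimate, and uses a separate lemma to pass from exponential moments to $L^p$ norms. None of these steps is needed here. Earlier negative results concerned the Langevin dynamics. Its stationary law can be far from the target under small $L^2$ error \cite{LeeLT22}, and in high dimensions it can stay far from a Gaussian target for any polynomial time under small $L^p$ error \cite{CaoCSW26}. The idea of hiding the error where the target has little mass already appears in both works.

\textbf{Preliminaries.}
We write $\ind_{\mathcal E}$ for the indicator of an event $\mathcal E$, $\ve_1$ for the first basis vector of $\R^d$, and $Z$ for a scalar $\Nor(0,1)$ variable. We identify distributions with their densities, and let $\TV(\mu,\pi):=\sup_A|\mu(A)-\pi(A)|$ and $\KL(\rho\|\pi):=\E_\rho[\log\frac\rho\pi]$. A positive density $\pi$ is \emph{$1$-log-smooth} if $\vs_\pi$ is $1$-Lipschitz. It satisfies the \emph{$1$-LSI} if $\KL(\rho\|\pi)\le\frac12\E_\rho\norm{\vs_\rho-\vs_\pi}_2^2$ for all positive $C^1$ densities $\rho$. The Gaussian $\Nor(\vm,\Id_d)$ has score $-\vx+\vm$, so it is $1$-log-smooth, and it satisfies the $1$-LSI \cite{Gross75}.

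The two error assumptions are those of \cite{GTYZ26}. All of their parameters are positive.

\begin{definition}[$L^p$ error]\label{def:lp}
The pair $(\vs,\pi)$ has \emph{$\eps$-$L^p$ error} if $\E_\pi[\norm{\vs-\vs_\pi}_2^p]^{1/p}\le\eps$.
\end{definition}

\begin{definition}[MGF error]\label{def:mgf}
The pair $(\vs,\pi)$ has \emph{$\eps$-$(\beta,r)$-MGF error} if
\[
\Big(\frac1r\log\E_\pi\big[\exp(r\norm{\vs-\vs_\pi}_2^\beta)\big]\Big)^{1/\beta}\le\eps.
\]
\end{definition}

With $\phi(t)=t^p$ and $\phi(t)=\exp(rt^\beta)$ respectively, both definitions read
\begin{equation}\label{eq:phi}
\E_\pi\big[\phi(\norm{\vs-\vs_\pi}_2)\big]\le\phi(\eps).
\end{equation}

\section{Lower Bounds}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.85,yscale=0.75]
\fill[gray!12] (-2,-2.4) rectangle (2,2.4);
\draw[->] (-7.3,0) -- (7.4,0) node[right] {$x$};
\draw[blue!70,thick] plot[smooth,domain=-7:-1,samples=60]
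  (\x,{1.5*exp(-(\x+4)*(\x+4)/2)});
\draw[red!70,thick] plot[smooth,domain=1:7,samples=60]
  (\x,{1.5*exp(-(\x-4)*(\x-4)/2)});
\draw[very thick] (-6,2) -- (-2,-2) -- (2,2) -- (6,-2) node[right] {$\vs$};
\node[blue!70,above] at (-4,1.5) {$\pi_-$};
\node[red!70,above] at (4,1.5) {$\pi_+$};
\foreach \x in {-4,-2,2,4} \draw (\x,-0.08) -- (\x,0.08);
\node[below left] at (-3.8,0) {$-cR$};
\node[below] at (-2,0) {$-R$};
\node[below] at (2,0) {$R$};
\node[below left] at (4.2,0) {$cR$};
\end{tikzpicture}
\caption{The oracle for $d=1$ and $c=2$. Outside the shaded strip, it is the score of the nearer Gaussian.}
\label{fig:oracle}
\end{figure}

A single construction serves for all of the error assumptions.

\begin{proposition}\label{prop:main}
Let $\phi:[0,\infty)\to[0,\infty)$ be strictly increasing, with $\E[\phi(c|Z|)]<\infty$ for some $c\in(1,2]$. For every $d\ge1$ and $\eps>0$, there are Gaussians $\pi_+,\pi_-$ with covariance $\Id_d$ and a $1$-Lipschitz $\vs:\R^d\to\R^d$ such that both pairs $(\vs,\pi_\pm)$ satisfy \eqref{eq:phi}, and $\TV(\pi_+,\pi_-)>\frac23$.
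\end{proposition}

\begin{proof}
For $R>0$, let $h(t):=\max(-R,\min(t,R))$ clip $t$ to $[-R,R]$, and set
\[
\pi_\pm:=\Nor(\pm cR\,\ve_1,\Id_d),\qquad \vs(\vx):=-\vx+c\,h(x_1)\,\ve_1.
\]
The map $\vs$ acts coordinatewise with slopes $-1$ and $c-1$, so it is $1$-Lipschitz. Since $h(\pm cR)=\pm R$, the true scores are $\vs_{\pi_\pm}(\vx)=-\vx+c\,h(\pm cR)\,\ve_1$.

For $\vx\sim\pi_\pm$, write $x_1=\pm cR+Z$. As $h$ is $1$-Lipschitz, and constant within distance $(c-1)R$ of $\pm cR$,
\begin{equation}\label{eq:key}
\norm{\vs(\vx)-\vs_{\pi_\pm}(\vx)}_2
=c\,\big|h(\pm cR+Z)-h(\pm cR)\big|
\le c\,|Z|\,\ind_{|Z|>(c-1)R}.
\end{equation}
Now let $R\to\infty$. For each value of $Z$, the right side is eventually $0$. Dominated convergence, with dominating function $\phi(c|Z|)$, gives
\[
\E_{\pi_\pm}\big[\phi(\norm{\vs-\vs_{\pi_\pm}}_2)\big]\to\phi(0)<\phi(\eps).
\]
The event $\{x_1>0\}$ shows that $\TV(\pi_+,\pi_-)\ge\Pr[|Z|<cR]\to1$. Hence every large enough $R$ works.
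\end{proof}

\begin{theorem}\label{thm:full}
Fix $d\ge1$, $\eps>0$, and one of the following assumptions on $(\vs,\pi)$, with any fixed parameters in the stated range.
\begin{itemize}
\item $\eps$-$(\beta,r)$-MGF error, with either $\beta\in(0,2)$ and $r>0$, or $\beta=2$ and $r\in(0,\frac12)$.
\item $\eps$-$L^p$ error, with $p>0$.
\end{itemize}
No algorithm whose only access to the instance is through queries to $\vs$ returns $\vx$ with $\TV(\Law(\vx),\pi)\le\frac13$ for every $1$-log-smooth, $1$-LSI target $\pi$ and every $\vs$ satisfying the assumption. This holds with no limit on the number of queries, and even if $\pi$ is promised to be Gaussian and $\vs$ to be $1$-Lipschitz.
\end{theorem}

\begin{proof}
Let $\phi$ be the function in \eqref{eq:phi} for the chosen assumption. For $L^p$ error or $\beta<2$, take $c=2$. For $\beta=2$, take $c\in(1,2]$ with $rc^2<\frac12$. In each case $\phi(c|z|)e^{-z^2/2}$ is integrable on $\R$, so Proposition~\ref{prop:main} gives two admissible instances $(\vs,\pi_\pm)$. They have the same oracle, so an algorithm has the same output law on both. By the triangle inequality and $\TV(\pi_+,\pi_-)>\frac23$, this law cannot be within $\frac13$ of both targets.
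\end{proof}

This completes the proof of Theorem~2 of \cite{GTYZ26}; for their range of parameters, $c=2$ works throughout. The two remarks below are not needed for it.

\begin{remark}
The separation $R=O(\sqrt{\log(1/\eps)})$ noted in \cite{GTYZ26} also suffices here, as $\eps\to0$ with the other parameters fixed. In each case of Theorem~\ref{thm:full}, $\E[\phi(c|Z|)^q]<\infty$ for some $q>1$. By \eqref{eq:key} and H\"older's inequality, the left side of \eqref{eq:phi} is then at most $\phi(0)+e^{-\Omega(R^2)}$, while $\phi(\eps)-\phi(0)$ is at least $\eps^p$ for $L^p$ error and $r\eps^\beta$ for MGF error.
\end{remark}

\begin{remark}
No pair of targets with a shared oracle can extend Theorem~\ref{thm:full} to $\beta=2$ and $r\ge\frac12$. Precisely, if $\pi_1,\pi_2$ are $1$-log-smooth and satisfy the $1$-LSI, and both $(\vs,\pi_i)$ have $\eps$-$(2,r)$-MGF error with $r\ge\frac12$, then
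\[
\TV(\pi_1,\pi_2)\le\eps+\eps^2.
\]
This says that $\vs$ nearly determines the target; it does not supply a sampler. Like the analysis of \cite{YangW26}, the proof combines the LSI with an exponential change of measure.

Let $\Delta_i:=\norm{\vs-\vs_{\pi_i}}_2$ and $M_i:=\E_{\pi_i}[e^{\Delta_i^2/2}]$, so that $M_i\le e^{\eps^2/2}$ by Jensen's inequality. The density $\nu_i:=\pi_ie^{\Delta_i^2/2}/M_i$ is at least $\pi_i/M_i$, so $\TV(\pi_i,\nu_i)\le1-1/M_i\le\eps^2/2$. Next let $B:=\int\sqrt{\pi_1\pi_2}$ and $\rho:=\sqrt{\pi_1\pi_2}/B$. Since $\vs_\rho=\frac12(\vs_{\pi_1}+\vs_{\pi_2})$, the two LSIs give
\[
-2\log B=\KL(\rho\|\pi_1)+\KL(\rho\|\pi_2)
\le\tfrac14\E_\rho\norm{\vs_{\pi_1}-\vs_{\pi_2}}_2^2
\le\tfrac12\E_\rho[\Delta_1^2+\Delta_2^2].
\]
Consequently,
\[
\KL(\rho\|\nu_1)+\KL(\rho\|\nu_2)
=-2\log B-\tfrac12\E_\rho[\Delta_1^2+\Delta_2^2]+\log(M_1M_2)\le\eps^2.
\]
Pinsker's inequality $2\TV^2\le\KL$ and Cauchy--Schwarz now give $\TV(\rho,\nu_1)+\TV(\rho,\nu_2)\le\eps$. The claim follows from the triangle inequality along $\pi_1,\nu_1,\rho,\nu_2,\pi_2$.
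\end{remark}

\end{document}
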